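# Exact Solution of the Quantum Coding Transition in Random CNOT Circuits with Boundary Erasures

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum information placed at the noisy end of a scrambling chain partly survives weak noise and is destroyed by strong noise. We solve this coding transition for the quenched von Neumann mutual information, without replicas. The circuit is a brickwork of random CNOT-type gates on qudits of any prime dimension $q$, including qubits. Its boundary qudit is erased at known times, with probability $p$ per step. The threshold is $p_c=1-q^{-1/2}$. For a long chain in a random product state with a specified sublattice bias, the information surviving below threshold is exactly $2(p_c-p)/[p_c(1-p)]$. For the same state we determine the information at every time $T$ and every $p$ up to constant factors. This proves the exponents $\beta=1$ and $\nu=3$, and we also obtain the transverse exponent $2$ and the dynamical exponent $3/2$. Logarithmic-depth pre-scrambling protects the qudit below $p_c$ and fails for $p\ge p_c$, where the required depth is of order $T^{1/3}$. After pre-scrambling of sufficiently large linear depth, we find the exact thresholds for thermalization and for coding at a finite rate. The proofs do not cover Haar-random or general Clifford gates.

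## I. Introduction

Scrambling hides a quantum state from local probes, so the dynamics of a many-body system can serve as its own encoder [1, 2]. Lovas, Agrawal and Vijay [3] asked what happens when noise acts at one end of a chain while this encoding is under way. They found a transition between a phase that retains part of the information and a phase that loses all of it.

Their work left the critical point unidentified. An annealed calculation for Haar-random gates gave the scaling form
$$I\simeq T^{-\beta/\nu}F\big(T^{1/\nu}(p-p_c)\big)\tag{1}$$
with $\beta=1/2$ and $\nu=2$. Clifford simulations gave $\beta/\nu\approx0.34$ and $\nu\approx2$. A replica argument pointed to the depinning of a directed polymer in a random medium [4, 5], with transverse exponent $\nu_\perp=2$, a conjectured dynamical exponent $3/2$, and hence $\nu=3$. The annealed calculation also predicted that noiseless pre-scrambling of logarithmic depth protects the information at every noise strength.

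Later work has treated this and related transitions through effective spin models and annealed averages [6, 7], for globally scrambled encoders [8], and for bulk noise [9]. It does not determine the quenched threshold or exponents of the boundary problem. Here we determine them for a local Clifford ensemble at finite $q$.

### A. Summary of Results

The chain $A$ has $L$ qudits of prime dimension $q$. Each gate acts as $|u\rangle\mapsto|Gu\rangle$ for $u\in\mathbb F_q^2$, with an independent uniform $G\in GL_2(\mathbb F_q)$. For qubits these are the six gates generated by the two CNOTs.

A timestep applies gates on the bonds $(2,3),(4,5),\dots$, and then on $(1,2),(3,4),\dots$. Finally, with probability $p$, it replaces qudit 1 by the maximally mixed state. The erasure times are part of the realization, as in the simulations of Ref. [3]. The $T$ noisy steps follow $\tau\ge0$ pre-scrambling steps without erasures. We write
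$$a=q^{-1/2},\qquad p_c=1-a,\qquad \delta=|p-p_c|.$$

Initially qudit 1 is maximally entangled with a reference $R$. Each other qudit is independently in $|+\rangle$ or $|0\rangle$. The probability of $|+\rangle$ is $\theta$ on even sites and $1-\theta$ on odd sites. **Unless stated otherwise, $\theta=1/(1+a)$**, which is about $0.59$ for qubits.

Let $I(T,\tau)$ be the average over realizations of $I_{A,R}=S_A+S_R-S_{AR}$, with von Neumann entropies in base $q$. Put $I(T)=I(T,0)$. These averages are independent of $L$ once $L>2(T+\tau)$, and Theorems 1–3 refer to that regime. Constants $c,C>0$ depend only on $q$, and $f\asymp g$ means $cg\le f\le Cg$.

**Theorem 1 (order parameter).** *The limit $I(\infty)$ vanishes for $p\ge p_c$, and*
$$I(\infty)=\frac{2(p_c-p)}{p_c(1-p)}\qquad(p<p_c).\tag{2}$$
*For every other $\theta\in[0,1]$, one still has $I(\infty)=0$ for $p\ge p_c$, and $I(\infty)\asymp\delta$ for $p<p_c$.*

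Two scales diverge at the transition. For $p<p_c$, the relaxation time is
$$T_{\rm rel}=\sum_{T\ge0}\frac{I(T)-I(\infty)}{I(\infty)}.$$
The depth to which the noise destroys information is
$$\ell(T)=\sum_{x\ge1}\big[2-I^{(x)}(T)\big].$$
Here $I^{(x)}$ is computed with the reference attached to qudit $x$, and with qudit 1 in $|0\rangle$ if $x\ge2$.

**Theorem 2 (critical scaling).** *Uniformly in $T\ge1$ and $p\in[0,1]$,*
$$I(T)\asymp\begin{cases}\delta+T^{-1/3},&p\le p_c,\\[3pt] \dfrac{T^{-2/3}}{\delta+T^{-1/3}},&p\ge p_c.\end{cases}\tag{3}$$
*As $p\uparrow p_c$, we have $T_{\rm rel}\sim a^2(1-a)^2/(2\delta^3)$ and $\ell(\infty)\asymp\delta^{-2}$. At $p=p_c$, we have $\ell(T)\asymp T^{2/3}$.*

Thus Eq. (1) holds up to constant factors, with $\beta=1$ and $\nu=3$. The last two statements give $\nu_\perp=2$ and dynamical exponent $3/2$.

**Theorem 3 (pre-scrambling).** *For $T\ge1$ and $\tau\ge0$:*

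- *(a) if $p<p_c$, then $2-I(T,\tau)\le Ce^{-c\delta\tau}$;*
- *(b) for every $p$, $2-I(T,\tau)\le CT^{1/3}/(\tau+1)$;*
- *(c) if $p\ge p_c$, then $I(T,\tau)\le C(\tau+1)/T^{1/3}$.*

*Parts (b) and (c) also hold when the erasure times are unknown, that is, for the depolarizing channel of strength $p$.*

For $p\ge p_c$, the qudit is therefore perfectly protected when $\tau\gg T^{1/3}$ and completely lost when $\tau\ll T^{1/3}$. In particular, with $T=L/4$, depth $k\log L$ fails for every fixed $k$.

The last result concerns times at which the right boundary matters. It involves the entropy production rate
$$s(p)=2\,\frac{1-a}{1+a}-\begin{cases}\dfrac{2\delta^2}{(1-a^2)(1-p)},&p<p_c,\\[5pt]0,&p\ge p_c.\end{cases}\tag{4}$$

**Theorem 4 (thermalization and finite rate).** *There is $C_0=C_0(q)$ with the following property. Entangle any $N_R$ qudits with references, and put the rest in $|0\rangle$ and $|+\rangle$ in equal numbers up to $o(L)$. Let $L\to\infty$ with $\tau\ge C_0L$, $T/L\to\gamma\in(0,\infty)$ and $N_R/L\to r$. Then*
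$$\mathbb E\,I_{A,R}/L\ \to\ \min\{2r,\ (1+r-s(p)\gamma)_+\}.$$
*If $N_R=1$, then $\mathbb E\,I_{A,R}\to2$ for $s(p)\gamma<1$, and $\mathbb E\,I_{A,R}\to0$ for $s(p)\gamma>1$.*

The proofs follow the endpoints of Pauli strings. For general Clifford circuits, treating endpoints as an exclusion process is a heuristic of Nahum, Ruhman, Vijay and Haah [10]; see also Ref. [11]. For our gates it is exact, as an instance of the classical relation between $GL_n(\mathbb F_q)$, Hecke algebras and exclusion processes [12].

The resulting particle system is a half-space stochastic six-vertex model [13]. J. He [14] proved a transition in its current from the empty state, which in our variables gives the rate (4) for $0<p<1-1/q$. Krug and Tang [15] related such transitions to polymer depinning.

The mutual information turns out to be twice the survival probability of a second-class particle. Chen [16] computed limits of such probabilities for the totally asymmetric process with block initial data. For the half-space KPZ equation, Gu and Tao [17] bounded the polymer displacement by $C\delta^{-2}$ in the pinned phase and by $CT^{2/3}$ at criticality, without a matching critical lower bound. We use their idea of comparing with the pinned phase, along with comparisons of nearby stationary states as in Ref. [18].

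Section II reduces the mutual information to a queue. Section III proves Theorems 1–3, and Sec. IV proves Theorem 4. Section V discusses what remains open. Two estimates are deferred to the appendices.

## II. Erasures in Random CNOT Circuits

### A. Error Spaces and Their Endpoints

Write $X(v)$ and $Z(v)$ for the Pauli strings with exponent vector $v\in\mathbb F_q^L$, and $e_x$ for the standard basis vectors. The gates of the first $t$ steps act as $|u\rangle\mapsto|M_tu\rangle$. An erasure is a uniformly random Pauli operator on qudit 1.

Undoing all the gates at the end changes none of our entropies. What remains is the initial state acted on by $X(v)Z(v')$, with $v$ and $v'$ independent and uniform in
$$B={\rm span}\{M_t^{-1}e_1\},\qquad B'={\rm span}\{M_t^{\sf T}e_1\}.$$
Here $t$ runs over the erasure times.

Let $W$, $W'$ and $J$ be the coordinate subspaces of the qudits that start in $|+\rangle$, in $|0\rangle$, and entangled with $R$. The error fixes the initial state of $AR$ if $v\in W$ and $v'\in W'$. Otherwise it produces an orthogonal state. The same holds for the reduced state of $A$, with $W+J$ and $W'+J$. Counting orthogonal states gives
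$$S_{AR}=\dim\frac{B+W}{W}+\dim\frac{B'+W'}{W'},$$
$$S_A=\dim J+\dim\frac{B+W+J}{W+J}+\dim\frac{B'+W'+J}{W'+J}.$$
Since $S_R=\dim J$,
$$I_{A,R}=\dim\frac{B+W+J}{B+W}+\dim\frac{B'+W'+J}{B'+W'}.\tag{5}$$

In the setting of Theorems 1–3, the two terms have the same law. Indeed, $G\mapsto(G^{\sf T})^{-1}$ preserves the uniform measure. Exchanging $|0\rangle$ with $|+\rangle$ has the same effect in law as swapping sites $2i$ and $2i+1$ for all $i\ge1$, and the first layer of gates absorbs these swaps. Hence
$$I=2\sigma,\qquad \sigma=\mathbb P(e_1\notin B+W).\tag{6}$$
This is nonincreasing in $T$ and in $p$. The space $B$ is supported on the first $2(T+\tau)+1$ sites. Until Sec. IV we may therefore work on the half-line, with finitely supported vectors.

Let $F_x={\rm span}(e_1,\dots,e_x)$. We say that a subspace $V$ has a *particle* at $x$ if some vector of $V$ has its last nonzero entry at $x$. Then $\dim(V\cap F_x)$ counts the particles in $[1,x]$. The particles obey two autonomous rules.

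- **Gate.** A random gate on $(x,x+1)$ changes the configuration only if that pair holds exactly one particle. That particle is placed at $x+1$ with probability $q/(q+1)$, and at $x$ otherwise.
- **Erasure.** Replacing $V$ by $V+F_1$ fills site 1 and changes no other site.

To see the first rule, note that the gate preserves $F_y$ for $y\ne x$. It acts by $G$ on $(V\cap F_{x+1})/(V\cap F_{x-1})\subseteq\mathbb F_q^2$. If this space is a line, it becomes uniform among the $q+1$ lines, and just one of these ends at $x$. The second rule holds because $F_1\subseteq F_y$ for every $y\ge1$.

We use these rules in both time directions.

- The **forward process** starts from a subspace $V$ with particle configuration $\eta$. It applies the gates in order and adds $F_1$ at each erasure. The number of particles it injects is $N=\dim[(B+V)/V]$.
- The **backward process** starts from the zero subspace and runs through the circuit in reverse order, with inverse gates. It ends at $B$, whose particle configuration we call $\xi$.

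Nested subspaces have nested particle sets. Both processes therefore admit couplings that are monotone in the initial configuration and in $p$. Taking $V$ to be a coordinate subspace also shows that adding one initial particle lowers $N$ by zero or one.

### B. A Queue for the Mutual Information

Given a finite configuration $\xi$ and any configuration $\eta$, read the sites from right to left. Start with $K_n=0$ at some $n$ beyond the last particle of $\xi$, and set
$$K_{x-1}=\begin{cases}K_x+1,&\text{if }\xi_x=\eta_x=1,\\ K_x-1\ \text{ with probability }1-q^{-K_x},&\text{if }\xi_x=\eta_x=0,\\ K_x,&\text{otherwise.}\end{cases}\tag{7}$$
The output is $k(\xi,\eta)=K_0$. Queues with this kind of rejected service appear in Martin's construction of stationary states for the multi-type exclusion process [19].

Use one uniform random variable per site for the decrements. Two queues with the same inputs then stay ordered, and their difference never increases. Consequently, adding a particle to $\xi$ or $\eta$ raises $k$ by zero or one. For infinite $\xi$ we define the queue as the increasing limit of its truncations.

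**Lemma 1.**

- *(i) Let $B,V\subseteq F_n$ have particle configurations $\xi,\eta$. Let $b$ be a uniform invertible upper triangular matrix. Then $\dim(B\cap bV)$ has the law of $k(\xi,\eta)$.*
- *(ii) The law of $k$ is the same whether a random gate on a given bond is applied to $\xi$ or to $\eta$.*
- *(iii) For the forward process started from $\eta$, the count $N$ has the law of $\dim B-k(\xi,\eta)$.*

*Proof.* (i) The triangular group acts transitively on subspaces with given particles, so we may take $B$ and $V$ to be coordinate subspaces. We must count the vectors $u$ supported on $\eta$ that satisfy
$$b_{xx}u_x+\sum_{y>x}b_{xy}u_y=0\quad\text{whenever }\xi_x=0.$$
Let $K_x$ be the dimension of the solution space using only the variables and equations at sites greater than $x$. Site $x$ adds a variable if $\eta_x=1$ and an equation if $\xi_x=0$. If it adds both, the equation determines the variable. An equation alone is a fresh uniform linear form, which is nonzero on the current solution space with probability $1-q^{-K_x}$. This is Eq. (7).

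(ii) Let $b'$ be an independent copy of $b$, and apply (i) to both sides of $\dim(Gb'B\cap bV)=\dim(b'B\cap G^{-1}bV)$.

(iii) The law of $N$ depends only on $\eta$, so we may start from $bV$ in place of $V$. Then $N=\dim B-\dim(B\cap bV)$. ∎

Let $k^+$ and $k^-$ be the outputs with $\eta_1$ set to 1 and to 0. Adding $e_1$ to $W$ lowers $N$ exactly when $e_1\in B+W$. Lemma 1(iii) therefore gives
$$1-\sigma=\mathbb E(k^+-k^-),\qquad\text{that is,}\qquad\sigma=\mathbb E\big[(1-\xi_1)\,q^{-K_1}\big].\tag{8}$$

### C. Stationary States and Entropy Production

A site has *fugacity* $f$ if it is occupied with probability $f/(1+f)$. For a parameter $z>0$, call a site *high* if its fugacity is $z/a$, and *low* if it is $za$.

A gate turns an independent (high, low) pair into an independent (low, high) pair, because it divides the one-particle weight $z(a+1/a)$ in the ratio $a:1/a$. The erasure step turns a low site 1 into a high site when $p$ equals $p(z)$. The injection rate is then $j(z)$, where
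$$p(z)=\frac{(1-a^2)z}{a+z},\qquad j(z)=\frac{p(z)}{1+az}=\frac{a^{-1}-a}{a+a^{-1}+z+z^{-1}}.\tag{9}$$
The function $p(z)$ increases from $0$ to $1-a^2$, and $p(1)=p_c$. The rate $j(z)$ has a quadratic maximum $j_c=(1-a)/(1+a)$ at $z=1$.

Let $\mu_z$ be the product measure that is high on site 1 and on the even sites, and low elsewhere. Let $\mu_z^*$ have the opposite pattern. At $p=p(z)$, these are stationary for the forward and backward processes respectively. On sites $x\ge2$, the particles of $W$ have law $\mu_1$. This is the reason for our choice of $\theta$.

For $\tau=0$, $\eta\sim\mu_z$ and arbitrary $p$, define $\bar N_z(T)=\mathbb EN$ and $\kappa_z(T)=\mathbb Ek$. Let $\sigma_z(T)$ be the quantity (8), so that $\sigma=\sigma_1$. Then
$$\bar N_z(T)+\kappa_z(T)=\mathbb E\dim B,\tag{10}$$
$$\bar N_z(T)=j(z)T+\frac{p-p(z)}{1+az}\sum_{t=0}^{T-1}\sigma_z(t).\tag{11}$$

Equation (10) is Lemma 1(iii). To prove Eq. (11), consider the first step. It injects a particle with probability $p/(1+az)$. Afterwards the law is again $\mu_z$, except that the occupation probability of site 1 has changed by $(p-p(z))/(1+az)$. Filling site 1 lowers the mean number of injections in the next $T$ steps by $1-\sigma_z(T)$. Hence
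$$\bar N_z(T+1)=\frac{p}{1+az}+\bar N_z(T)-\frac{p-p(z)}{1+az}\,[1-\sigma_z(T)],$$
and Eq. (11) follows by induction.

The mean entropy of the chain is $2\bar N_1(T)+O(1)$. Equation (11) thus ties the order parameter to the entropy production.

## III. The Coding Transition

We take $\tau=0$ until Sec. III D, and write $(x)_m=\prod_{i=0}^{m-1}(1-xq^{-i})$.

### A. The Order Parameter

The case $p=0$ is trivial. Let $0<p<p_c$ and write $p=p(w)$, so that
$$w=\frac{ap}{1-a^2-p}<1,\qquad 1-w\asymp\delta.$$
By monotonicity, $\xi$ is stochastically dominated by $\mu_w^*$.

Feed the queue with independent inputs $\mu_w^*$ and $\mu_z$, where $\zeta=wz<1$. The two fugacities multiply to $\zeta$ at every site. Every step of the queue therefore satisfies detailed balance for
$$\pi_\zeta(m)=(\zeta)_\infty\frac{\zeta^m}{(q^{-1})_m}.$$
Euler's identity gives $\sum_m\pi_\zeta(m)y^m=(\zeta)_\infty/(\zeta y)_\infty$ for $0\le\zeta y<1$. Under $\pi_\zeta$ we thus have $\mathbb E\,q^{-K}=1-\zeta$ and
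$$\mathbb EK=\phi(\zeta):=\sum_{i\ge0}\frac{\zeta q^{-i}}{1-\zeta q^{-i}}=\frac1{1-\zeta}+O(1).$$
The actual queue starts at zero and has smaller input. Hence $k$ is dominated by $\pi_{wz}$, and
$$\kappa_z(T)\le\phi(wz).\tag{12}$$

**Lemma 2.** *As $T\to\infty$, the law of $\xi$ converges locally to $\mu_w^*$.*

*Proof.* The backward process starts empty, so its law increases to a stationary limit dominated by $\mu_w^*$. Equations (10)–(12) at $z=w$ give $\mathbb E\dim B=j(w)T+O(1)$. The two stationary states thus have the same injection rate, and hence the same mean current through every bond. Couple them monotonically.

We claim that site $x$ agrees almost surely in the two states just before the gate on $(x,x+1)$. For $x=1$ this follows from the equality of injection rates. Suppose it holds for $x$. The mean current through the gate is the expectation of
$$\frac{q\,\xi_x(1-\xi_{x+1})-(1-\xi_x)\xi_{x+1}}{q+1},$$
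which is strictly decreasing in $\xi_{x+1}$. Equality of currents forces agreement at $x+1$ as well. The pair then has the same law in both states after the gate. By stationarity and the ordering, the claim holds for $x+1$. All one-site marginals therefore agree, and the ordered states coincide. ∎

*Proof of Theorem 1.* The queue is bounded above by the queue with input $\mu_w^*$. It is bounded below by the queue with $\xi$ truncated to $[1,n]$. Let $T\to\infty$ using Lemma 2, and then let $n\to\infty$. The two-site transition kernel of the queue is irreducible and aperiodic, so the two bounds meet. We obtain
$$\kappa_z(\infty)=\phi(wz),\qquad \sigma(\infty)=\frac{1-w}{1+aw}=\frac{p_c-p}{p_c(1-p)}.\tag{13}$$
This proves Eq. (2). Monotonicity in $p$ gives $\sigma(\infty)=0$ for $p\ge p_c$.

For general $\theta$, let $\rho_x$ and $\theta_x$ be the occupation probabilities of $\mu_w^*$ and $\eta$. The mean increment of the queue at site $x$, given $K_x$, is
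$$-(1-\rho_x-\theta_x)+(1-\rho_x)(1-\theta_x)q^{-K_x}.$$
Since $\theta_2+\theta_3=1$, the drift over two sites tends at large $K$ to $-D$, where
$$D=1-\rho_2-\rho_3=\frac{a(1-w^2)}{(1+aw)(a+w)}\asymp\delta.$$
The increments are bounded, so the queue has a stationary law with finite mean. In that law,
$$\sum_{x=2,3}(1-\rho_x)(1-\theta_x)\,\mathbb E\,q^{-K_x}=D.$$
As $|K_x-K_1|\le2$ for these sites, the same limiting argument gives $\sigma(\infty)=\mathbb E\,q^{-K_1}/(1+aw)\asymp\delta$. Monotonicity again covers $p\ge p_c$. ∎

### B. Two Bounds on the Queue

The first bound says that the queue has size at most of order $T^{1/3}$, at every noise strength.

**Lemma 3.** *For all $p$ and $T\ge1$,*
$$\bar N_1(T)\le\mathbb E\dim B\le j_cT+CT^{1/3},\qquad\kappa_1(T)\le CT^{1/3}.$$

*Proof.* By monotonicity it suffices to take $p=1$. We use the following fact from Appendix A. For $1<z\le q^{1/4}$, the forward process has a stationary state with injection rate $j(z)$, obtained from $\mu_z$ by adding at most $C/(z-1)$ particles on average. The same holds for the backward process and $\mu_z^*$.

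Let $f(u)$ be the mean of $N$ when every occupation probability of $\mu_1$ is shifted by $u$. For $n$ beyond the light cone and an initial set $S\subseteq[1,n]$,
$$N=\dim\big(B+{\rm span}\{e_x:x\in S\}\big)-|S|.$$
This is a nonincreasing submodular function of $S$. Therefore $f$ is nonincreasing and concave, since $f''$ is a sum of expected mixed second differences.

For small $u>0$, the measure with shift $u$ dominates $\mu_{1+cu}$. The measure with shift $2u$ is dominated by $\mu_{1+Cu}$. The forward stationary state and Eq. (11), respectively, give
$$f(u)\le j_cT+C/u,\qquad f(2u)\ge j_cT-Cu^2T.$$
By concavity,
$$f(-u)\le3f(u)-2f(2u)\le j_cT+C(u^{-1}+u^2T).$$

The measure with shift $-u$ is dominated by $\mu_{1-cu}$. Also, $\xi$ is dominated by the backward stationary state with parameter $1+cu/2$. For these inputs,
$$\mathbb Ek\le\phi\big((1+cu/2)(1-cu)\big)+C/u\le C'/u.$$
Lemma 1(iii) now gives $\mathbb E\dim B\le j_cT+C(u^{-1}+u^2T)$. Take $u$ to be a small multiple of $T^{-1/3}$.

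Finally, $\bar N_1(T)\ge j_cT$ at $p=1$ by Eq. (11), so Eq. (10) gives the bound on $\kappa_1$. ∎

The second bound shows that, near criticality, no moderate value of the output is much more likely than zero. It uses the preservation of a monotone density, an idea familiar from the censoring inequality [20].

**Lemma 4.** *Let $p=p(w)$ for any $w>0$, and let $\eta\sim\mu_1$. For all $m\ge0$,*
$$\mathbb P(k=m)\le\frac{w^m}{(q^{-1})_m}\,\mathbb P(k=0),\qquad \mathbb P(k=0)\le q(1+aw)\,\sigma(T).$$

*Proof.* At each stage of the backward process, write the probability of a finite configuration as $g(\xi)\prod_xf_x^{\xi_x}$. Here $f_x$ are the fugacities, at that stage, of the stationary process started from $\mu_w^*$. We claim that $g$ is nonincreasing in $\xi$.

Initially $g$ is the indicator of the empty configuration. Fix the occupations away from the sites being updated. A gate leaves $g(00)$ and $g(11)$ unchanged. It replaces both $g(10)$ and $g(01)$ by
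$$\frac{a^{-1}g(10)+a\,g(01)}{a^{-1}+a}.$$
The erasure step gives
$$g'(0)=(1-p)\,g(0),\qquad g'(1)=a^2g(1)+(ap/w)\,g(0),$$
and $a^2+ap/w=1-p$. Both updates preserve monotonicity, which proves the claim.

It follows that $\mathbb P(\xi_1=0\mid\xi_2,\xi_3,\dots)\ge1/(1+aw)$. Since $k=0$ implies $K_1\le1$, Eq. (8) gives the second inequality.

For the first inequality we reverse the queue. Let $\rho$ and $\vartheta$ be the occupation probabilities of $\mu_w^*$ and $\mu_1$ at site $x$, so that $\rho\vartheta=w(1-\rho)(1-\vartheta)$. Define a chain that moves from left to right. Given $K_{x-1}=K$, it makes one of four choices.

| $(\xi_x,K_x)$ | Probability |
|---|---|
| $(1,K-1)$ | $(1-\rho)(1-\vartheta)(1-q^{-K})$ |
| $(1,K)$ | $\rho(1-\vartheta)$ |
| $(0,K+1)$ | $\rho\vartheta$ |
| $(0,K)$ | $(1-\rho)[\vartheta+(1-\vartheta)q^{-K}]$ |

Put $\pi(m)=w^m/(q^{-1})_m$. Each entry equals $\pi(K_x)/\pi(K_{x-1})$ times the probability that $\mu_w^*$ produces $\xi_x$ and the queue then steps from $K_x$ to $K_{x-1}$. Multiply over $x\le n$, with $n$ beyond the light cone. This gives
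$$\mathbb P(k=m)=\prod_{x\le n}(1+f_x)\cdot\pi(m)\,\mathbb E_m\big[g(\xi)\,\mathbf 1\{K_n=0\}\big],$$
where $\mathbb E_m$ refers to the reversed chain with $K_0=m$.

Two copies of this chain can be coupled to make the same choice, except that the larger may take the first row while the smaller takes the last. That exception requires their values of $K$ to differ. The coupling thus preserves the order of both $K$ and $\xi$. The last expectation is therefore nonincreasing in $m$. ∎

### C. Critical Exponents

*Proof of Theorem 2.* Put $\epsilon=(a-a^2)/2$.

*Upper bound for $p\le p_c$.* Let $p=p(w)<p_c$. Equations (10) and (11), at $z=1$ and $z=w$, give
$$\frac{\delta}{1+a}\sum_{t<T}\sigma(t)=[j_c-j(w)]\,T+\kappa_1(T)-\kappa_w(T).$$
Dividing by $T$ and letting $T\to\infty$ shows that
$$j_c-j(w)=\frac{\delta\,\sigma(\infty)}{1+a}.\tag{14}$$
We arrive at the exact sum rule
$$\sum_{t<T}[\sigma(t)-\sigma(\infty)]=\frac{1+a}{\delta}\,[\kappa_1(T)-\kappa_w(T)].\tag{15}$$
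By Eq. (12), the right side is at most $C/\delta^2$. Since $\sigma$ is nonincreasing, $\sigma(T)\le C\delta+C/(\delta^2T)$. This is the required bound when $\delta\ge\epsilon T^{-1/3}$. Monotonicity in $p$ then gives $\sigma(T)\le CT^{-1/3}$ for all $p\ge p_c-\epsilon T^{-1/3}$.

*Lower bound for $p\le p_c+\epsilon T^{-1/3}$.* Take $p=p_c+\epsilon T^{-1/3}$, so that $p=p(w)$ with $w=1+O(T^{-1/3})$. By Lemma 3 and Markov's inequality, $\mathbb P(k\le CT^{1/3})\ge1/2$. In this range of $m$ the factor $w^m$ is bounded, so Lemma 4 gives
$$\tfrac12\le C'T^{1/3}\sigma(T).$$
The bound $\sigma(T)\ge cT^{-1/3}$ extends to all smaller $p$ by monotonicity. For $p<p_c$ we also have $\sigma(T)\ge\sigma(\infty)\ge c\delta$. This proves Eq. (3) for $p\le p_c+\epsilon T^{-1/3}$.

*The range $p\ge p_c+\epsilon T^{-1/3}$.* Let $T'\ge T$. The mean $\bar N_1(T')$ is nondecreasing in $p$. Apply Eq. (11) and the preceding lower bound at noise strength $p_c+\epsilon T'^{-1/3}$. This gives $\bar N_1(T')-j_cT'\ge cT'^{1/3}$. Lemma 3 gives the matching upper bound. Equation (11) at strength $p$ now reads
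$$c\,T'^{1/3}/\delta\le\sum_{t<T'}\sigma(t)\le C\,T'^{1/3}/\delta.$$
Taking $T'=T$ gives $\sigma(T)\le CT^{-2/3}/\delta$. Taking $T'=MT$, for a large fixed integer $M$, gives
$$MT\sigma(T)\ge\sum_{T\le t<MT}\sigma(t)\ge(cM^{1/3}-C)\,T^{1/3}/\delta.$$
This completes Eq. (3).

*Relaxation time.* Equations (13) and (15) give the closed form
$$T_{\rm rel}=\frac{(1+a)\,[\phi(w)-\phi(w^2)]}{\delta\,\sigma(\infty)}.$$
As $p\uparrow p_c$,
$$1-w\sim\frac{(1+a)\delta}{a(1-a)},\qquad\sigma(\infty)\sim\frac{\delta}{a(1-a)},\qquad\phi(w)-\phi(w^2)\sim\frac1{2(1-w)}.$$
The stated asymptotic follows.

*Penetration depth.* Let $V$ be the coordinate subspace of a sample from $\mu_z$ with site $x$ removed. Put $d_x(z)=\mathbb P(e_x\in B+V)$. This is nondecreasing in $z$ and $T$. It is also the mean increase of $k$ when $\eta_x$ is changed from 0 to 1. Differentiating the product measure gives, for $z\in[1/2,3/2]$,
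$$\partial_z\kappa_z(T)\asymp\sum_xd_x(z).$$

For $x\ge2$, the first term of Eq. (5) contributes to $2-I^{(x)}$ the probability $d_x(1)$ conditioned on $\eta_1=0$. After the swaps used for Eq. (6), the second term contributes $d_{x'}(1)$ conditioned on $\eta_1=1$. Here $x'$ is the partner of $x$ in the first layer. Both values of $\eta_1$ have probability at least $a/(1+a)$, and the term $x=1$ is $2d_1(1)$. Thus $\ell(T)\asymp\sum_xd_x(1)$.

At $p=p_c$, differentiate Eqs. (10) and (11) at $z=1$. Since $j'(1)=0$,
$$\partial_z\kappa_z(T)\big|_{z=1}=\frac{p'(1)}{1+a}\sum_{t<T}\sigma(t)\asymp T^{2/3}.$$
For $p<p_c$, put $h=(1-w)/2$. Monotonicity of $d_x$ in $z$ gives
$$c\,\frac{\kappa_1(T)-\kappa_{1-h}(T)}{h}\le\ell(T)\le C\,\frac{\kappa_{1+h}(T)-\kappa_1(T)}{h}.$$
Let $T\to\infty$ and use Eq. (13). Since $\phi'(\zeta)\asymp(1-\zeta)^{-2}$, both sides are of order $\delta^{-2}$ as $p\uparrow p_c$. ∎

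### D. The Depth Needed for Perfect Protection

*Proof of Theorem 3.* Fix $T$, and let $k_\tau$ be the queue output with $\tau$ pre-scrambling steps and $\eta\sim\mu_1$. Let $k^\pm$ be the corresponding outputs with $\eta_1$ fixed.

By Lemma 1(ii), one further noiseless step can be moved from $\xi$ to $\eta$. Its only effect on $\mu_1$ is to change site 1 from high to low. So $k_\tau$ and $k_{\tau+1}$ are both mixtures of $k^+$ and $k^-$. The weights of $k^+$ are $1/(1+a)$ and $a/(1+a)$ respectively. For any function $f$,
$$\mathbb Ef(k_\tau)-\mathbb Ef(k_{\tau+1})=j_c\,\mathbb E[f(k^+)-f(k^-)].\tag{16}$$
In stochastic order, this mixture representation gives $k_\tau-1\le k_{\tau+1}\le k_\tau$.

Given $k^+\ge1$, we have $k^-=k^+-1$ with probability at least $1-1/q$. Thus Eq. (8) gives $1-\sigma(T,\tau)\asymp\mathbb P(k_\tau\ge1)$. Taking $f(k)=k$ in Eq. (16) gives
$$\mathbb Ek_\tau-\mathbb Ek_{\tau+1}=j_c\,[1-\sigma(T,\tau)].$$
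Sum over depths from $\tau'$ to $\tau$, and use that $\mathbb P(k_\tau\ge1)$ is nonincreasing. We obtain
$$1-\sigma(T,\tau)\le\frac{C\,\mathbb Ek_{\tau'}}{\tau-\tau'+1}\qquad(0\le\tau'\le\tau).\tag{17}$$
Part (b) is the case $\tau'=0$, together with Lemma 3.

For (a), let $p=p(w)$ with $0<w<1$, and put $y=w^{-1/2}$. Equation (16) with $f(k)=y^k$ gives
$$\mathbb E\,y^{k_\tau}-\mathbb E\,y^{k_{\tau+1}}\ge j_c(1-q^{-1})(1-y^{-1})\,\big(\mathbb E\,y^{k_\tau}-1\big).$$
Domination by $\pi_w$ gives $\mathbb E\,y^{k_0}\le(w)_\infty/(\sqrt w)_\infty\le C$. Since $1-y^{-1}\asymp\delta$,
$$\mathbb Ek_\tau\le\frac{\mathbb E\,y^{k_\tau}-1}{y-1}\le\frac{C}{\delta}\,e^{-c\delta\tau}.$$
Equation (17) with $\tau'=\lfloor\tau/2\rfloor$ proves (a) when $\delta\tau\ge1$. For $\delta\tau<1$ the claim is trivial.

For (c), it suffices by monotonicity to take $p=p_c$. Lemma 4 and Theorem 2 give $\mathbb P(k_0=m)\le CT^{-1/3}$ for every $m$. Since $k\le K_1$ whenever $\xi_1=0$, Eq. (8) gives
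$$\sigma(T,\tau)\le\mathbb E\,q^{-k_\tau}\le\mathbb E\,q^{-(k_0-\tau)_+}\le C(\tau+1)T^{-1/3}.$$

Finally, suppose that the erasure times are unknown. Discarding their record cannot increase the mutual information, so (c) still holds. For (b), form $B$ and $B'$ from all $T$ noisy times. By (b) at $p=1$, we have $e_1\notin B+W$ and $e_1\notin B'+W'$, except with probability $CT^{1/3}/(\tau+1)$. On that event $B\cap(W+J)=B\cap W$, and likewise for $B'$. Every mixture of errors from $B\times B'$ then has $S_A=S_{AR}+1$, and hence $I_{A,R}=2$. ∎

## IV. Thermalization and Coding at a Finite Rate

We return to a chain of length $L$. In this section $B$ denotes the error space pulled back only to the end of the pre-scrambling stage. Appendix B shows that
$$\dim B/L\ \to\ \min\{s(p)\gamma/2,\ 1\}\quad\text{in probability}.\tag{18}$$
It remains to show that linear-depth pre-scrambling puts the code in general position relative to $B$.

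*Proof of Theorem 4.* Let $V$ be $M_\tau W$ or $M_\tau(W+J)$, and let $n=\dim V$. This space is independent of $B$. As in Lemma 1(iii), replacing $V$ by $bV$ does not change the law of $\dim(B+V)$.

During pre-scrambling, consider the exponential height [21]
$$Z_x=\mathbb E\,q^{\dim(V\cap F_x)}.$$
Checking pairs with zero, one and two particles shows that the gate on $(x,x+1)$ acts by
$$Z_x\mapsto\frac{qZ_{x-1}+Z_{x+1}}{q+1}.\tag{19}$$
The boundary values are $Z_0=1$ and $Z_L=q^n$, and the fixed point is
$$Z_x^{\rm eq}=1+(q^n-1)\frac{q^x-1}{q^L-1}.$$
Each timestep multiplies $\max_xq^{-x/2}|Z_x-Z_x^{\rm eq}|$ by at most $2\sqrt q/(q+1)<1$. For $\tau\ge C_0L$ with $C_0$ large, all deviations are therefore at most $q^{-2L}$.

If a nonzero vector $v$ ends at $x$, then $b^{-1}v$ is uniform among the vectors ending at $x$. Hence
$$\mathbb P(v\in bV)=\frac{Z_x-Z_{x-1}}{q^x-q^{x-1}}\le q^{n-L}+2q^{-2L}.$$
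Put $D=\dim B+n-L$ and $k=\dim(B\cap bV)$, so that $k\ge D_+$. Summing over $v\in B$ gives $\mathbb E[q^k\mid B]\le1+q^D+2q^{-L}$. Since $i\le q^i-1$ for integers $i\ge0$,
$$0\le\mathbb E[k-D_+\mid B]\le q^{-|D|}+2q^{-L}.$$
Therefore
$$\mathbb E\dim(B+V)=\mathbb E\min\{L,\ \dim B+n\}+O\big(\mathbb E\,q^{-|D|}+q^{-L}\big).$$

The two choices of $V$ have $n/L\to(1\mp r)/2$, and the same holds for the primed spaces. Equations (5) and (18) give
$$\mathbb E\,I_{A,R}/L\to\min\{2,\ s\gamma+1+r\}-\min\{2,\ s\gamma+1-r\},$$
which is the stated limit.

If $N_R=1$ and $s\gamma\ne1$, then $|D|\to\infty$ in probability, so the error terms vanish. The mean of each term in Eq. (5) tends to 1 when $s\gamma<1$ and to 0 when $s\gamma>1$. ∎

## V. Summary and Discussion

For random CNOT circuits, the quenched coding transition has the exponents proposed by the replica argument of Ref. [3]. These are $\nu_\perp=2$, dynamical exponent $3/2$ and $\nu=3$. The second derivative of the entropy rate (4) jumps at $p_c$, which is the predicted specific-heat exponent $\alpha=0$. Our erasures occur at random times, so in this ensemble that randomness does not change these values.

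The order parameter has $\beta=1$. The ratio $\beta/\nu=1/3$ agrees with the Clifford estimate $0.34$ of Ref. [3], and differs from the annealed value $1/4$.

The required encoding depth also differs from the annealed prediction. Below threshold, depth $O(\delta^{-1}\log(1/\varepsilon))$ keeps the information loss below a small $\varepsilon$, for as long as the right boundary is out of reach. At and above threshold, the depth must grow as $T^{1/3}$. The functions $T^{1/3}$ and $\log_2T$ are almost equal near $T=10^3$, so simulations of moderate size would not easily separate them.

Three questions remain open.

1. We expect the same exponents and the same $T^{1/3}$ depth for Haar-random and general Clifford gates. Our argument does not apply to them, because it needs autonomous endpoint dynamics.
2. Theorems 2 and 3 use the value $\theta=1/(1+a)$. For other values we have proved only the threshold and $\beta=1$.
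3. Equation (3) fixes the scaling function up to constants. We have not shown that a limiting function exists.

## Appendix A: Stationary States at Full Dissipation

Let $p=1$ and $1<z\le q^{1/4}$. We construct the states used in Lemma 3 by the matrix product method [22], and then bound their excess over the product measures.

Define matrices on the row vectors $\langle m|$, $m\ge0$, by
$$\langle m|\mathsf d=(1-q^{-m-1})\langle m+1|,\qquad\langle m|\mathsf e=\langle m-1|-aq^{-m}\langle m|,$$
with $\langle-1|=0$. They satisfy
$$\mathsf{de}-a^2\mathsf{ed}=1-a^2,\qquad\langle0|(a+\mathsf e)=0.$$
Assign the matrix $u+\mathsf e$ to an empty site and $u^{-1}+\mathsf d$ to an occupied site. Here $u=a$ on high sites and $u=1/a$ on low sites. All entries of these matrices are nonnegative.

Let the column vector $h$ solve $(\mathsf d+\mathsf e)h=(z+z^{-1})h$, with $h_0=1$ and $h_{-1}=0$. Define $D_m=(1-q^{-m-1})h_{m+1}-zh_m$. The eigenvalue equation becomes
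$$D_m=D_{m-1}/z+(a+z^{-1})q^{-m}h_m,\qquad D_{-1}=0.\tag{A1}$$
By induction, $h_m>0$ and $D_m>0$ for all $m\ge0$.

Put $\Lambda=a+a^{-1}+z+z^{-1}$. Give a configuration on $[1,n]$ the probability
$$\Lambda^{-n}\,\langle0|\mathsf X_1\cdots\mathsf X_n\,h,$$
where $\mathsf X_x$ is the matrix assigned to site $x$. The empty and occupied matrices sum to $a+a^{-1}+\mathsf d+\mathsf e$. These are therefore consistent probability distributions.

*Stationarity.* Compare a (high, low) pair with a (low, high) pair. The matrices for $00$ agree, as do those for $11$, and the sums of the matrices for $10$ and $01$ agree. In the (low, high) pair, the matrices for $10$ and $01$ satisfy
$$(a+\mathsf d)(a+\mathsf e)=a^2(a^{-1}+\mathsf e)(a^{-1}+\mathsf d).$$
Their ratio is $1:q$, so a gate turns a (high, low) pair into a (low, high) pair. Since $\langle0|(a+\mathsf e)=0$, an erasure turns a low site 1 into a high one.

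The site patterns of $\mu_z$ and $\mu_z^*$ thus give stationary states for the forward and backward processes. The injection rate is the probability that a low site 1 is empty, namely $(a^{-1}-a)/\Lambda=j(z)$.

*Excess particles.* The measure can be sampled from left to right with a hidden chain $m_x$, started at $m_0=0$. From state $m$, the chain emits an occupation with matrix $\mathsf X$ and moves to $m'$ with probability $\mathsf X_{mm'}h_{m'}/(\Lambda h_m)$.

Put $\varepsilon_m=D_m/h_m$. The chain moves up with probability $(z+\varepsilon_m)/\Lambda$. It moves down with probability $h_{m-1}/(\Lambda h_m)\le1/(z\Lambda)$. It emits a particle with probability $(u^{-1}+z+\varepsilon_m)/\Lambda$, whereas the product measure has $(u^{-1}+z)/\Lambda$. The two measures can thus be coupled monotonically, with mean excess $\Lambda^{-1}\sum_{x\ge0}\mathbb E\,\varepsilon_{m_x}$.

Equation (A1) and $h_m\ge(z+\varepsilon_{m-1})h_{m-1}$ give $\varepsilon_0\le2$ and
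$$\varepsilon_m\le\frac{\varepsilon_{m-1}}{z(z+\varepsilon_{m-1})}+2q^{-m}.\tag{A2}$$
The map $x\mapsto x/(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$, and its $i$-th iterate is at most $1/i$. Iterating Eq. (A2) from $\lfloor m/2\rfloor$ to $m$ therefore gives $\varepsilon_m\le C/(m+1)$.

Iterate over the same range again, now bounding the first term by $z^{-2}\varepsilon_{m-1}$. Since $z\le q^{1/4}$,
$$\varepsilon_m\le z^{-m}\varepsilon_{\lfloor m/2\rfloor}+Cq^{-m/2}\le\frac{Cz^{-m}}{m+1}.$$
With $v=z-1$, it follows that
$$\varepsilon_m\le Cz^{-m}(v+\varepsilon_m).\tag{A3}$$
For $m>1/v$ this is the preceding bound. For $m\le1/v$ it holds because $z^m\le e$.

The transition probabilities of the hidden chain give
$$\mathbb E[z^{-m_{x+1}}\mid m_x=m]-z^{-m}\le-\frac{v}{z\Lambda}\,z^{-m}(v+\varepsilon_m).$$
Summing over $x$ yields $\sum_x\mathbb E[z^{-m_x}(v+\varepsilon_{m_x})]\le z\Lambda/v$. By Eq. (A3), the mean excess is at most $C/(z-1)$. ∎

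## Appendix B: The Error Space of a Finite Chain

We prove Eq. (18). Write $B_\infty$ for the error space on the half-line.

For $0<p<p_c$, Eqs. (10)–(14) give $\mathbb E\dim B_\infty/T\to j(w)=s(p)/2$. For $p\ge p_c$, Eqs. (10) and (11) with Lemma 3 give the limit $j_c=s(p)/2$. The case $p=0$ is trivial.

The dimension spanned by the errors in a time interval is nonnegative, subadditive, stationary and ergodic. For such a process, Kingman's theorem [23] says that the value per unit time converges almost surely to its limiting mean. Hence $\dim B_\infty/T\to s(p)/2$.

*Upper bound.* Run the forward processes on the chain and on the half-line from the empty state. Let $H(x)$ count the particles to the right of $x$. A gate on $(x,x+1)$ sets $H(x)$ to
$$\min\{H(x-1),\,H(x+1)+1\}\quad\text{or}\quad\max\{H(x-1)-1,\,H(x+1)\},$$
with probabilities $q/(q+1)$ and $1/(q+1)$. An erasure sets $H(0)=H(1)+1$. All these maps are monotone.

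The finite chain has $H(L)=0$, while the half-line has $H(L)\ge0$. With the same random choices in both, we get $\dim B\le\dim B_\infty$. Also $\dim B\le L$.

*Lower bound.* Put $L'=L-\lceil\sqrt L\rceil$. Start the half-line process with exactly the sites $x>L'$ occupied.

In the corresponding queue, $K_{L'}$ is the number of particles of $\xi$ beyond $L'$. Each empty site of $\xi$ in $[1,L']$ then attempts a decrement, and there are no further increments. The expected number of failed attempts at positive queue length is at most $\sum_{m\ge1}(q^m-1)^{-1}$. Thus $k$ exceeds $(\dim B_\infty-L')_+$ by a quantity of bounded mean. By Lemma 1(iii), the number of injections is at least
$$L\min\{s(p)\gamma/2,\ 1\}-o(L)$$
with probability tending to one.

Now let $G(x)$ count the empty sites to the right of $x$ in this process, and put $Y_x=\mathbb E\,q^{G(x)}-1$. As in Eq. (19), a gate acts by
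$$Y_x\mapsto\frac{Y_{x-1}+qY_{x+1}}{q+1}.$$
Erasures can only lower $Y_0$. The initial bound $Y_x\le q^{L'-x}$ is therefore preserved.

The probability that a site $x\ge L$ is ever empty is thus at most $(2T+1)q^{L'-L+1}$, which tends to zero. Outside this event, the gate on $(L,L+1)$ moves no particle, and the process on $[1,L]$ coincides with that of the finite chain. In the finite chain, the number of injections from any initial state is at most $\dim B$. This proves Eq. (18). ∎
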